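# Global Convergence of Noisy Gradient Descent for a Regularized ReLU Neuron on Arbitrary Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the training of one ReLU neuron under the square loss with a small $\ell_1$ or $\ell_2$ regularization term $\frac\lambda2R(w)$. Gradient descent is known to fail on this problem unless the inputs satisfy distributional assumptions. We prove that Gaussian noise, calibrated to the regularizer, removes the need for them. For every data set, and for all teachers outside a set of small measure under the prior $\propto e^{-R/2}$, noisy gradient descent converges from any initialization to a global minimizer in polynomial time. For Gaussian inputs we treat every fixed teacher, and recover it from $N$ samples in dimension $d$ with probability arbitrarily close to $1-2^{-N}\sum_{i<d}\binom Ni$. This is exactly the probability that the data determine the teacher, so the information-theoretic threshold $N=2d$ is attained. The sharp $\ell_1$ threshold for sparse teachers is attained as well. The calibration is necessary: halving the noise can make the running time exponential.

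## 1 Introduction

A basic question about neural networks is why gradient methods find global minimizers of their non-convex losses. The question is already nontrivial for one ReLU neuron. A sample on which the neuron is inactive contributes nothing to the gradient, whatever its label, so the loss can have exponentially many plateaus.

Mei, Bai and Montanari [1] handle smooth, strictly increasing activations, which have no such plateaus. For the ReLU with Gaussian inputs, Tian [2] proves that the population gradient flow converges with probability close to $1/2$. Theorem 5 of Kong [3], our starting point, adds a small $\ell_1$ or $\ell_2$ term. It states convergence to the regularized optimum $\hat w$ with probability at least $\frac{1-\varepsilon}{2}(1-A_d)$, where
$$A_k=2^{-N}\sum_{i\le k}\binom Ni .$$
Soltanolkotabi [4] proves recovery by projected gradient descent started at the origin, with a number of Gaussian samples that is optimal up to a constant factor.

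Beyond Gaussian inputs there is an obstruction. Theorem 3.1 of Yehudai and Shamir [5] gives orthonormal inputs on which gradient descent fails with probability exponentially close to one. The positive results in [5, 6, 7] therefore impose conditions on the input distribution, and the recent work [8] assumes independent coordinates and a smooth activation. The neuron can be learned on arbitrary inputs by Isotron-type updates [9], but these do not follow the gradient of the loss.

Adding noise is a natural remedy. It was studied for a ReLU on general inputs in [10, Chapter 3], without a convergence guarantee. General bounds for Langevin dynamics are exponential in $d$ [11], and even unimodal posteriors can have entropic barriers that take exponential time to cross [12]. We know of no earlier polynomial-time guarantee for gradient descent on this loss, with or without noise, that covers all inputs.

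In this paper we prove such a guarantee (Theorem 4). The number and directions of the inputs and the initial point are arbitrary. The teacher is drawn from the prior defined by the regularizer. For Gaussian inputs the teacher can be arbitrary too, and we obtain the exact sample thresholds (Theorem 5). Theorem 6 shows that neither the calibration of the noise nor the exclusion of some teachers can be dropped from Theorem 4. Our polynomial has a very large degree, which we have not tried to reduce.

The main new step is Theorem 1: with high probability, *all* plateaus have an exit of inverse polynomial size. A plateau is a set of weights that produce the same outputs. Such sets partition the weight space, so their prior masses add up to one, and this makes a union bound over exponentially many plateaus affordable. The step uses the familiar fact that the teacher is a sample from its own posterior (the Nishimori identity, see [13]). To turn exits into escape times we use the method of Durmus, Majewski and Miasojedow [14].

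## 2 Preliminary

Let $X$ have rows $x_1,\dots,x_N\in\mathbb R^d$, let $\sigma(s)=\max(s,0)$, and let the labels be $y_i=\sigma(x_i^\top w^*)$. A bias is covered by appending a constant coordinate. Put $P=\{i:y_i>0\}$ and
$$L(w)=\frac1{2N}\sum_i\big(\sigma(x_i^\top w)-y_i\big)^2,\qquad E(w)=L(w)+\frac\lambda2R(w),$$
where $R(w)=\|w\|_1^2$ or $\|w\|_2^2$. Gradients are computed with $\sigma'(0)=0$, and $\|\cdot\|$ is the Euclidean norm. Let $r(w)=\|w\|_1\operatorname{sign}(w)$ or $r(w)=w$, respectively. Then $r$ is a subgradient of $R/2$, and
$$\|w\|^2\le R(w)\le d\|w\|^2,\qquad \|r(w)\|^2\le dR(w).$$
The *prior* $\pi$ is the probability density proportional to $e^{-R/2}$. In the $\ell_2$ case it is $\mathcal N(0,I_d)$.

As in [3], $\lambda$ is small. Precisely, we write $\lambda=n^{-280}$ and assume
$$n\ge\max\{n_0,N,d,\|w^0\|\},\qquad 1/n\le\|x_i\|\le1\quad\text{for all }i. \tag{1}$$
Here $w^0$ is the initial point and $n_0$ is a large absolute constant. Inequalities between explicit functions of $n$ are asserted for $n\ge n_0$. The letters $C,c$ denote positive absolute constants. Set
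$$\eta=\lambda^{1/4}=n^{-70},\quad T=\lceil\lambda^{-2}\rceil,\quad h=\eta\lambda=n^{-350},\quad \tau=\sqrt{N\lambda},\quad\gamma=n^{-5}.$$

The algorithm uses independent standard Gaussian vectors $\zeta\in\mathbb R^N$ and $\xi^0,\xi^1,\ldots\in\mathbb R^d$. The positive labels are perturbed once: $Y_i=y_i+\tau\zeta_i$ for $i\in P$, and $Y_i=0$ otherwise. Let $F$ be the loss $L$ with $Y$ in place of $y$. The *noisy stage* is
$$w^{t+1}=w^t-\eta\big(\nabla F(w^t)+\lambda r(w^t)\big)+\sqrt{2\eta\lambda}\,\xi^t,\qquad 0\le t<T. \tag{2}$$
After that, all noise is switched off and we run proximal gradient descent on $E$:
$$w^{t+1}=\operatorname{prox}_{\eta\lambda R/2}\big(w^t-\eta\nabla L(w^t)\big),\qquad t\ge T. \tag{3}$$
In the $\ell_2$ case the proximal map is division by $1+\eta\lambda$. The point $w^0$ may depend on $X$, $w^*$ and $\zeta$.

The *pattern* at time $t$ is $S_t=\{i\in P:x_i^\top w^t>0\}$. For $S\subseteq P$ define
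$$H_S(w)=\frac1{2N}\Big[\sum_{i\in S}(x_i^\top w-Y_i)^2+\sum_{j\notin P}\sigma(x_j^\top w)^2\Big],\qquad V_S=\frac{H_S}\lambda+\frac R2 .$$
Both functions are convex and nonnegative. The gradient of $H_S$ is $1$-Lipschitz, and $G_S=\nabla H_S/\lambda+r$ is a subgradient of $V_S$. Equation (2) reads
$$w^{t+1}=w^t-hG_{S_t}(w^t)+\sqrt{2h}\,\xi^t. \tag{4}$$
So while the pattern equals $S$, the iterates follow the Langevin algorithm for the log-concave probability measure $\mu_S\propto e^{-V_S}$.

## 3 Theoretical Analysis

We begin with four lemmas. Section 3.2 shows that the iterates soon leave any pattern other than $P$. Section 3.3 shows that the pattern cannot change too many times. Section 3.4 combines these facts.

### 3.1 Preparation

Call $(w^*,\zeta)$ *typical* if $R(w^*)\le2n$, $\|\zeta\|^2\le2n$, and $|x_i^\top w^*|\ge2\gamma$ for all $i$. A typical pair satisfies, for all $i\in P$ and $S\subseteq P$,
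$$\|w^*\|^2\le2n,\qquad\gamma\le Y_i\le n,\qquad H_S(w^*)\le\lambda n,\qquad V_S(w^*)\le2n. \tag{5}$$

**Lemma 1**: If $w^*\sim\pi$, then $(w^*,\zeta)$ is typical with probability at least $1-3n^{-2}$.

*Proof*: The volume of $\{R\le s\}$ is proportional to $s^{d/2}$, so $R(w^*)\sim\chi^2_d$. Hence the first two conditions fail with probability at most $2e^{-cn}$. For a unit vector $u$, the density $f$ of $u^\top w^*$ satisfies
$$\sup f\le\tfrac12\int|f'|\le\tfrac12\int\|\nabla\pi\|=\tfrac12\mathbb E\|r(w^*)\|\le d/2 .$$
Since $\|x_i\|\ge1/n$, the third condition fails with probability at most $2Ndn\gamma\le2n^{-2}$. $\Box$

**Lemma 2**: Let $(w^*,\zeta)$ be typical and $S\subseteq P$. Put $\Psi(w)=(1-n^{-2})w+n^{-2}w^*$ and $Q=\{w:x_j^\top w\le0\ \text{for all }j\notin P\}$. Then:

(a) $\mu_S(\Psi(A))\ge\frac12\mu_S(A)$ for every Borel set $A$.

(b) $\int V_S\,d\mu_S\le4n$ and $\mu_S(Q)\ge\frac14$.

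(c) For all $w,v\in\mathbb R^d$,
$$\|w-hG_S(w)-v\|^2\le\|w-v\|^2-2h\big(V_S(w)-V_S(v)\big)+4h\eta V_S(w). \tag{6}$$
In particular,
$$\|w-hG_S(w)-w^*\|^2\le\|w-w^*\|^2-hV_S(w)+4hn. \tag{7}$$

*Proof*: (a) Convexity and (5) give $V_S(\Psi(w))\le V_S(w)+2/n$. The Jacobian of $\Psi$ is $(1-n^{-2})^d$, and $(1-n^{-2})^de^{-2/n}\ge\frac12$.

(b) Likewise $V_S(\frac{w+w^*}2)\le\frac12V_S(w)+n$. Integrating gives $\int e^{-V_S/2}\le2^de^n\int e^{-V_S}$, so $\int e^{V_S/2}d\mu_S\le e^{2n}$. Jensen's inequality gives the first claim. Hence $A=\{V_S\le8n\}$ has measure at least $\frac12$. For $w\in A$ and $j\notin P$ we have $x_j^\top w\le4\tau\sqrt n\le n^{-2}\gamma$, while $x_j^\top w^*\le-2\gamma$. So $\Psi(A)\subseteq Q$, and (a) applies.

(c) We have $\|\nabla H_S\|^2\le2H_S$, so $\|G_S\|^2\le4H_S/\lambda^2+2dR\le4V_S/\lambda$. Expanding the square and using the subgradient inequality gives (6). Taking $v=w^*$ gives (7). $\Box$

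**Lemma 3**: Fix a typical pair. With probability at least $1-e^{-n}$,
$$\|w^t-w^*\|\le n^2\quad\text{and}\quad\|\xi^t\|\le n\qquad\text{for all }t\le T. \tag{8}$$

*Proof*: Let $D_t=\|w^t-w^*\|^2$. Since $V_S(w^t)\ge\frac12\|w^t\|^2\ge\frac14D_t-n$, the right side of (7) at $w^t$ is at most $(1-h/4)D_t+5hn$. For a fixed vector $v$,
$$\mathbb E\exp\frac{\|v+\sqrt{2h}\,\xi\|^2}{32}=(1-h/8)^{-d/2}\exp\frac{\|v\|^2}{32(1-h/8)} .$$
Put $M_t=\log\mathbb Ee^{D_t/32}$. Using $1-h/4\le(1-h/8)^2$ and Jensen's inequality, we get $M_{t+1}\le(1-h/8)M_t+hn/2$. Thus $M_t\le\max(M_0,4n)\le n^2$, and $\Pr(D_t>n^4)\le e^{n^2-n^4/32}$. Also $\Pr(\|\xi^t\|>n)\le e^{-cn^2}$. A union bound over $t\le T$ finishes the proof. $\Box$

**Lemma 4**: Let $E_0=\min_{i\in P}y_i^2/(2N)$, with $E_0=\infty$ if $P$ is empty. If $E(w^T)<E_0$, then (3) converges to a global minimizer $\hat w$ of $E$. Moreover,
$$E(w^{T+k})-E(\hat w)\le\frac{\|w^T-\hat w\|^2}{2\eta k},\qquad\frac1N\|X_P(\hat w-w^*)\|^2+\lambda R(\hat w)\le\lambda R(w^*), \tag{9}$$
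where $X_P$ consists of the rows indexed by $P$.

*Proof*: Let $\bar L$ be $H_P$ with $y$ in place of $Y$, and let $\bar E=\bar L+\frac\lambda2R$. If $E(w)<E_0$ or $\bar E(w)<E_0$, then $x_i^\top w>0$ for all $i\in P$. In that case $E(w)=\bar E(w)$ and $\nabla L(w)=\nabla\bar L(w)$. In particular, $E$ and $\bar E$ have the same minimizers.

The function $\bar L$ is convex with $1$-Lipschitz gradient, and $\bar E$ is coercive. So proximal gradient descent on $\bar E$ with step $\eta\le1$ never increases $\bar E$ and converges to a minimizer at the stated rate [15, Section 10.4]. It stays in $\{\bar E<E_0\}$, and therefore coincides with (3). The last inequality follows from $\bar E(\hat w)\le\bar E(w^*)$. $\Box$

### 3.2 Escape from the Wrong Patterns

For $S\subsetneq P$, the *exit* of $S$ is
$$O_S=\{w:x_j^\top w>0\ \text{for some }j\in P\setminus S\}.$$

**Theorem 1**: Let $w^*\sim\pi$. With probability at least $1-9n^{-2}$, the pair $(w^*,\zeta)$ is typical and
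$$\mu_S(O_S)\ge2n^{-12}\qquad\text{for all }S\subsetneq P. \tag{10}$$

*Proof*: **Step 1: a construction that does not involve the teacher.** For any $S\subseteq\{1,\dots,N\}$ and $v\in\mathbb R^S$, put
$$K_S=\{w:x_j^\top w\le0\ \text{for all }j\notin S\},\qquad\rho_{S,v}(w)=\pi(w)\prod_{i\in S}\varphi_\tau(v_i-x_i^\top w),$$
where $\varphi_\tau$ is the $\mathcal N(0,\tau^2)$ density. We also write $\rho_{S,v}$ for the finite measure with this log-concave density.

Suppose that $K_S$ has positive volume, and let $b=n^{-7}$. Call an index $j\notin S$ *light* if
$$\rho_{S,v}\{w\in K_S:x_j^\top w>-b\}\le n^{-11}\rho_{S,v}(K_S),$$
and *heavy* otherwise. Move all light walls of $K_S$ by the same amount $s$:
$$K_{S,v}(s)=\{w:\ x_j^\top w\le s\ \text{for light }j,\quad x_j^\top w\le0\ \text{for heavy }j\}.$$
Marginals of log-concave functions are log-concave [16], so $f(s)=\log\rho_{S,v}(K_{S,v}(s))$ is concave. By the definition of lightness,
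$$f(0)-f(-b)\le-\log(1-Nn^{-11})\le2n^{-10}.$$
Concavity gives $f(n)-f(0)\le(n/b)\cdot2n^{-10}=2n^{-2}$. Therefore
$$\rho_{S,v}\big(K_{S,v}(n)\setminus K_S\big)\le3n^{-2}\rho_{S,v}(K_S). \tag{11}$$

**Step 2: the union bound.** Let $Z_i=x_i^\top w^*+\tau\zeta_i$ for all $i$. For each fixed $S$, the joint density of $(w^*,Z_S)$ is $\rho_{S,v}(w)$. When $K_S$ has positive volume, define the event
$$\mathcal B_S=\big\{Z_S\in[\gamma,\infty)^S,\ \ w^*\in K_{S,Z_S}(n)\setminus K_S\big\}.$$
Otherwise let $\mathcal B_S$ be empty. By (11),
$$\begin{aligned}
\sum_S\Pr(\mathcal B_S)&\le3n^{-2}\sum_S\int_{[\gamma,\infty)^S}\rho_{S,v}(K_S)\,dv\\
&=3n^{-2}\int\pi(w)\prod_{i=1}^N\Big(\mathbf 1\{x_i^\top w\le0\}+\int_\gamma^\infty\varphi_\tau(s-x_i^\top w)\,ds\Big)dw .
\end{aligned}$$
The equality is the expansion of the product. A factor with $x_i^\top w>0$ is at most $1$, and any other factor is at most $1+e^{-\gamma^2/(2\tau^2)}$. So the product is at most $2$, and the sum is at most $6n^{-2}$. By Lemma 1, with probability at least $1-9n^{-2}$ the pair is typical and no $\mathcal B_S$ occurs. Assume this from now on.

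**Step 3: finding the exit.** Let $S\subsetneq P$. Then $K_S\subseteq Q$ and $Q\setminus K_S\subseteq O_S$. If $\mu_S(K_S)\le\frac18$, Lemma 2(b) gives $\mu_S(O_S)\ge\frac18$. So assume $\mu_S(K_S)>\frac18$.

We have $Z_S=Y_S\in[\gamma,\infty)^S$, and $w^*\notin K_S$ because $S\ne P$. Since $\mathcal B_S$ does not occur, $w^*\notin K_{S,Y_S}(n)$. But $x_j^\top w^*\le n$ for every $j$. Hence some *heavy* index $j$ has $x_j^\top w^*>0$, that is, $j\in P\setminus S$.

On $Q$, the measure $\mu_S$ is proportional to $\rho_{S,Y_S}$, because $\tau^2=N\lambda$. So the layer $A=\{w\in K_S:x_j^\top w>-b\}$ has $\mu_S(A)\ge n^{-11}/8$. For $w\in A$,
$$x_j^\top\Psi(w)\ge-b+2\gamma n^{-2}>0 .$$
Thus $\Psi(A)\subseteq O_S$, and Lemma 2(a) gives $\mu_S(O_S)\ge n^{-11}/16\ge2n^{-12}$. $\Box$

**Theorem 2**: Fix a typical pair satisfying (10), and let $m=\lceil n^{380}\rceil$. Suppose $t+m\le T$, $S_t\ne P$ and $\|w^t-w^*\|\le n^2$. Conditionally on the past, the pattern changes during the next $m$ steps with probability at least $n^{-12}$.

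*Proof*: Write $S=S_t$, and drop this subscript from $V,G,\mu$. Define
$$u^0=w^t,\qquad u^{k+1}=u^k-hG(u^k)+\sqrt{2h}\,\xi^{t+k}.$$
By (4), $u^k=w^{t+k}$ up to and including the first change of pattern. So it suffices to find $k\le m$ with $\Pr(u^k\in O_S)\ge n^{-12}$.

By (7), $\mathbb E\|u^{k+1}-w^*\|^2\le\mathbb E\|u^k-w^*\|^2-h\,\mathbb EV(u^k)+6hn$. Summing gives
$$\sum_{k=0}^m\mathbb EV(u^k)\le n^4/h+6n(m+1)\le7nm. \tag{12}$$

Let $\nu_k$ and $\nu_k'$ be the laws of $u^k$ and $u^k-hG(u^k)$. Let $W$ be the quadratic Wasserstein distance, and let $\operatorname{Ent}(\nu)=\int\nu\log\nu$. All these measures have finite second moments, and $\nu_k=\nu'_{k-1}*\mathcal N(0,2hI_d)$. For such a convolution, Lemma 5 of [14] states that
$$2h\big(\operatorname{Ent}(\nu_k)-\operatorname{Ent}(\mu)\big)\le W^2(\nu'_{k-1},\mu)-W^2(\nu_k,\mu).$$
Integrating (6) against an optimal coupling of $\nu_k$ and $\mu$ gives
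$$2h\Big(\int V d\nu_k-\int Vd\mu\Big)\le W^2(\nu_k,\mu)-W^2(\nu_k',\mu)+4h\eta\,\mathbb EV(u^k).$$
The two left sides add up to $2h\,\mathrm{KL}(\nu_k\|\mu)$.

By (7), $\nu_0'$ is a point mass at distance at most $2n^2$ from the origin. By Lemma 2(b), $\int\|w\|^2d\mu\le8n$. Hence $W^2(\nu_0',\mu)\le n^5$. Summing over $k$ and using (12),
$$\frac1m\sum_{k=1}^m\mathrm{KL}(\nu_k\|\mu)\le\frac{n^5}{2hm}+14n\eta\le n^{-25}.$$
By Pinsker's inequality, some $\nu_k$ is within total variation distance $n^{-12}$ of $\mu$. Now apply (10). $\Box$

### 3.3 The Number of Pattern Changes

A positive sample that has just become active has a large residual, so the next step lowers the loss. We show that the noise cannot undo this gain, even over a long time.

**Theorem 3**: Fix a typical pair, assume (8), and let $\kappa=n^{-100}$.

(a) There are at most $n^{103}$ times $t<T$ with $S_{t+1}\ne S_t$.

(b) If $S_t=P$ at $m+1$ consecutive times in $[0,T]$, then $F(w^T)\le\kappa$.

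*Proof*: Write $F_t=F(w^t)$, $H_t=H_{S_t}(w^t)$, $g_t=\nabla H_{S_t}(w^t)$ and $c_t=\frac1{2N}\sum_{i\in P\setminus S_t}Y_i^2$. Then $F_t=c_t+H_t$. By (8),
$$w^{t+1}=w^t-\eta(g_t+e_t),\qquad\|e_t\|=\big\|\lambda r(w^t)-\sqrt{2\lambda/\eta}\,\xi^t\big\|\le2n^{-104}.$$
Also $\|g_t\|^2\le2H_t\le2n^4$, so $\|w^{t+1}-w^t\|\le\gamma/2$.

We first check that $F_{t+1}\le c_t+H_{S_t}(w^{t+1})$, one sample at a time. For $i\in S_t$, use $(\sigma(s)-Y_i)^2\le(s-Y_i)^2$. For $i\in P\setminus S_t$, use $0\le\sigma(x_i^\top w^{t+1})\le\gamma/2\le Y_i$. The terms with $i\notin P$ agree. Since $\nabla H_{S_t}$ is $1$-Lipschitz and $\eta\le1$, it follows that
$$F_{t+1}\le F_t-\tfrac\eta2\|g_t\|^2+\tfrac\eta2\|e_t\|^2\le F_t-\tfrac\eta2\|g_t\|^2+2n^{-278}. \tag{13}$$
Convexity, (5) and (8) give $H_t\le\lambda n+n^2\|g_t\|$. If $H_t\ge\kappa/2$, then $\|g_t\|\ge H_t/(2n^2)$, and so
$$F_{t+1}\le F_t-n^{-75}H_t^2\qquad\text{whenever }H_t\ge\kappa/2. \tag{14}$$

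Call a time $t$ *steep* if $H_t\ge n^{-12}$. If $S_{t+1}\ne S_t$, then some $i\in P$ has $0<x_i^\top w^s\le\gamma/2$ for $s=t$ or $s=t+1$. Then $H_s\ge\gamma^2/(8N)\ge n^{-12}$. So at every change of pattern, $t$ or $t+1$ is steep.

Consider the Lyapunov function
$$\Phi_t=c_t+\max(H_t,\kappa).$$
It satisfies $F_t\le\Phi_t\le F_t+\kappa$ and $\Phi_0\le n^2$. If $t$ is steep, (14) gives
$$\Phi_{t+1}\le F_t-n^{-99}+\kappa\le\Phi_t-\kappa .$$

Now let $t$ not be steep. We still have $F_{t+1}\le\Phi_t$, by (14) if $H_t\ge\kappa/2$ and by (13) otherwise. If $S_{t+1}=S_t$, then $\Phi_{t+1}=\max(F_{t+1},c_t+\kappa)\le\Phi_t$. If $S_{t+1}\neq S_t$, then $t+1$ is steep, and $\Phi_{t+1}=F_{t+1}\le\Phi_t$.

Thus $\Phi_t$ never increases, and at most $n^2/\kappa$ times $t<T$ are steep. There are at most $2n^{102}+1$ changes of pattern, which proves (a).

For (b), suppose $H_t>\kappa$ at all of the $m+1$ times. By (14), $F_t$ would fall by at least $mn^{-275}>n^2$, which is impossible since $0\le F_t\le\Phi_0$. So at one of these times $c_t=0$ and $H_t\le\kappa$. Then $F_T\le\Phi_T\le\Phi_t=\kappa$. $\Box$

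### 3.4 The Final Result

**Theorem 4**: Let $R$ be either regularizer. Let the inputs and the initial point be arbitrary subject to (1), and let $w^*\sim\pi$. With probability at least $1-10n^{-2}$ over the teacher and the noise,
$$L(w^T)\le\eta,\qquad\|w^T\|\le2n^2,\qquad E_0\ge2n^{-11}, \tag{15}$$
and the iterates (2)–(3) converge to a global minimizer $\hat w$ of $E$, with
$$E(w^{T+k})-E(\hat w)\le\frac{5n^{74}}k\qquad\text{for all }k\ge1 .$$

*Proof*: Fix $(w^*,\zeta)$ as in Theorem 1. Typicality gives the bound on $E_0$.

The noisy stage contains $J\ge n^{179}$ consecutive blocks of $m$ steps. Call a block *good* if it contains a change of pattern, or starts with pattern $P$, or starts at distance more than $n^2$ from $w^*$. By Theorem 2, each block is good with conditional probability at least $n^{-12}$. So the number of good blocks stochastically dominates a $\mathrm{Bin}(J,n^{-12})$ variable, and exceeds $n^{166}$ with probability at least $1-e^{-n}$.

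Assume this and (8). By Theorem 3(a), some good block contains no change of pattern. By (8), its pattern must be $P$ throughout. Theorem 3(b) gives $F(w^T)\le\kappa$, and hence
$$L(w^T)\le2F(w^T)+\tau^2\|\zeta\|^2/N\le2\kappa+2\lambda n\le\eta .$$
The bound on $\|w^T\|$ follows from (8). The total failure probability is at most $9n^{-2}+2e^{-n}$.

For either regularizer, (15) implies $E(w^T)\le\eta+2\lambda n^5\le2\eta<E_0$. So Lemma 4 applies. By (9), $R(\hat w)\le R(w^*)\le 2n$. Thus $\|w^T-\hat w\|\le3n^2$, which gives the rate. $\Box$

**Corollary**: Let the inputs be i.i.d. from any distribution $\mathcal D$ on $\{1/n\le\|x\|\le1\}$, independently of $w^*\sim\pi$. With probability at least $1-10n^{-2}-\delta$,
$$\mathcal D\big\{x:|\sigma(x^\top\hat w)-\sigma(x^\top w^*)|>1/n\big\}\le C\,\frac{d\log(2N)+\log(1/\delta)}N .$$

*Proof*: Since $L(\hat w)\le E(w^T)\le2\eta$, the displayed set contains no training input. As $\hat w$ varies, these sets are given by a fixed Boolean formula in a bounded number of half-spaces. So they form a class of VC dimension $O(d)$, and the bound is the $\varepsilon$-net theorem [17]. $\Box$

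We now return to the Gaussian inputs of [3]. Here the teacher need not be random, and its length need not be known.

The noisy stage *at scale $a$* is obtained by replacing $\zeta$ and $\xi^t$ with $a\zeta$ and $a\xi^t$. By homogeneity, for $a>0$ the points $w^t/a$ then follow (2) with teacher $w^*/a$. Given $B\ge1$ with $1/B\le\|w^*\|\le B$, use the following procedure.

1. Divide $X$ and $y$ by $\max_i\|x_i\|$. The losses $L$ and $E$ refer to the rescaled data.
2. Draw $U$ uniformly from $[0,1]$. For each integer $|k|\le d\log B+2$, run the noisy stage with the $\ell_2$ regularizer from $w^0=0$ at scale $a_k=e^{(k+U)/d}/\sqrt d$.
3. Keep the endpoint with the smallest $E$ and continue with (3). In this step $R$ may be either regularizer.

Let $\mathcal C=\{v:\|w^*+sv\|_1\le\|w^*\|_1\text{ for some }s>0\}$. Its Gaussian width is $\omega=\mathbb E\sup\{g^\top v:v\in\mathcal C,\ \|v\|=1\}$, where $g\sim\mathcal N(0,I_d)$.

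**Theorem 5**: Let $x_i\sim\mathcal N(0,I_d)$ be i.i.d., and fix any $w^*$ with $1/B\le\|w^*\|\le B$. Let $\delta,\varepsilon\in(0,1)$ and $\lambda\le(\delta\varepsilon/(2NdB))^C$, where $C$ is a sufficiently large absolute constant. For all $N$ and $d$:

(a) With probability at least $1-\delta$, the procedure converges to a global minimizer $\hat w$ of $E$.

(b) With probability at least $1-A_{d-1}-\delta$, also $\|\hat w-w^*\|\le\varepsilon$. With probability $A_{d-1}$, a whole segment of teachers produces the same labels as $w^*$.

(c) Let $R=\|\cdot\|_1^2$. If $\sqrt{N/2}\ge\omega+C\sqrt{\log(2/\delta)}$, then $\|\hat w-w^*\|\le\varepsilon$ with probability at least $1-\delta$. If $\sqrt{N/2}\le\omega-C\sqrt{\log(2/\delta)}$, then with probability at least $1-\delta$ another vector produces the same labels and has no larger $\ell_1$ norm.

*Proof*: (a) Except with probability $\delta/8$, both $\max_i\|x_i\|$ and $1/\min_i\|x_i\|$ are bounded by a fixed power of $2Nd/\delta$. Then (1) holds after rescaling.

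Take $k=\lfloor d\log\|w^*\|-U\rfloor$. Then $\log\|w^*/a_k\|$ is uniform on the interval $[\log\sqrt d,\ \log\sqrt d+1/d]$. By Stirling's formula, the density of $\log\|g\|$ is at least $c\sqrt d$ on this interval.

Consider the event that run $k$, divided by $a_k$, satisfies (15). The inputs and the $\ell_2$ noisy stage are rotation invariant. So the probability of this event does not change if we give $w^*$ a uniformly random direction. The law of $w^*/a_k$ then has density at most $C\sqrt d$ with respect to $\mathcal N(0,I_d)$. By Theorem 4, applied conditionally on $X$, the event fails with probability at most $\delta/8+10C\sqrt d\,n^{-2}\le\delta/4$.

On this event, run $k$ ends with $E<E_0$ for either regularizer, since both sides scale by $a_k^2$. The selected endpoint then satisfies the same inequality, and Lemma 4 applies.

(b) On the same event, (9) gives, in terms of the original inputs,
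$$\|X_P(\hat w-w^*)\|\le B\sqrt{Nd\lambda}\,\max_i\|x_i\|,\qquad R(\hat w)\le R(w^*). \tag{16}$$
We have $|P|\sim\mathrm{Bin}(N,\frac12)$, so $\Pr(|P|<d)=A_{d-1}$. Given $P$, multiplying the rows of $X_P$ by independent random signs produces a standard Gaussian matrix $\Gamma$, and $\|\Gamma v\|=\|X_Pv\|$ for all $v$.

A $d\times d$ Gaussian matrix has least singular value below $s/\sqrt d$ with probability $O(s)$ [18]. So if $|P|\ge d$, then except with probability $\delta/4$ we have $\|X_Pv\|\ge c\delta\|v\|/\sqrt d$ for all $v$. Now (16) gives $\|\hat w-w^*\|\le\varepsilon$.

If $|P|<d$, take $v\ne0$ in $\ker X_P$. Almost surely $x_j^\top w^*<0$ for all $j\notin P$. So $w^*+sv$ produces the same labels for all small $s$.

(c) We use the phase transition for closed convex cones [19, 20]. For a Gaussian matrix $\Gamma$ with $p$ rows, with probability at least $1-\delta/4$,
$$\min_{v\in\mathcal C,\ \|v\|=1}\|\Gamma v\|\ \begin{cases}\ge1&\text{if }\sqrt p\ge\omega+C'\sqrt{\log(2/\delta)},\\=0&\text{if }\sqrt p\le\omega-C'\sqrt{\log(2/\delta)},\end{cases}$$
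where $C'$ is absolute. By Hoeffding's inequality, $\big|\sqrt{|P|}-\sqrt{N/2}\big|\le\sqrt{\log(8/\delta)}$ except with probability $\delta/4$. In the first case, (16) shows that $\hat w-w^*\in\mathcal C$, and then that $\|\hat w-w^*\|\le\varepsilon$. In the second case, take $w^*+sv$ with $0\ne v\in\mathcal C\cap\ker X_P$ and $s>0$ small. $\Box$

**Remark**: The quantity $A_{d-1}$ tends to $0$ or $1$ as $(N-2d)/\sqrt d$ tends to $+\infty$ or $-\infty$. So part (b) attains the threshold $N=2d$, with the optimal success probability inside the critical window. For an $s$-sparse teacher, $\omega^2\le2s\log(d/s)+2s$ [21]. So part (c) needs about $4s\log(d/s)$ samples when $s\ll d$.

## 4 Examples and Analysis

Our constants are too large to be tested by simulation. We examine the hypotheses through explicit data sets instead.

**Theorem 6**: Let $R=\|\cdot\|_2^2$, $w^*\sim\mathcal N(0,I_d)$ and $N=d+1$. Take $x_i=e_i$ for $i\le d$, $x_N=-\mathbf 1/\sqrt d$ and $w^0=\mathbf 1$, and assume (1). Run the noisy stage indefinitely at a scale $a\in[0,\frac12]$. If $d$ is large, then with probability at least $0.4$,
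$$L(w^t)\ge\frac1{200N}\qquad\text{for all }t\le e^{d/500}.$$

*Proof*: Let $I=\{i\le d:w_i^*>0\}$. We have $\Pr(y_N\ge0.1)>0.46$. By Lemma 1 and the law of large numbers, with probability at least $0.45$ the pair $(w^*,\zeta)$ is typical and
$$y_N\ge0.1,\qquad|I|\ge0.499d,\qquad\sum_{i\in I}\frac{Y_i}{1+N\lambda}\ge0.395d .$$
Fix such a pair. Let $u^t$ be the chain whose pattern is frozen at $I$, and let $\bar u^t$ be the same chain with all $\xi^t=0$. The coordinates evolve separately. Their drift maps are
$$s\mapsto(1-h)s-\tfrac\eta N(s-Y_i)\quad(i\in I),\qquad s\mapsto(1-h)s-\tfrac\eta N\sigma(s)\quad(i\notin I),$$
and all of them are $(1-h)$-Lipschitz.

For $i\in I$, the variable $u_i^t$ is Gaussian with variance at most $\tau^2$ and mean
$$\bar u_i^t=\beta_t+(1-\beta_t)\frac{Y_i}{1+N\lambda}\ge\frac\gamma2,\qquad\beta_t=(1-h-\eta/N)^t .$$
So $\Pr(u_i^t\le0)\le e^{-n^2}$. For $i\notin I$ we have $\bar u_i^t\ge0$ and
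$$\mathbb E(u_i^t-\bar u_i^t)^2\le\frac{2ha^2}{1-(1-h)^2}\le0.36 .$$
Therefore $\mathbb E\sum_iu_i^t\ge0.395d-0.6\cdot0.501d\ge0.09d$.

By the Cauchy–Schwarz inequality and the same geometric series, $u^t$ is a $1$-Lipschitz function of $(\xi^0,\dots,\xi^{t-1})$. Gaussian concentration gives $\Pr(\sum_iu_i^t\le0)\le e^{-d/250}$. By a union bound, with probability $1-o(1)$ the pattern of $u^t$ is $I$ for all $t\le e^{d/500}$. On this event $w^t=u^t$, the last sample stays inactive, and $L(w^t)\ge y_N^2/(2N)$. $\Box$

We can now comment on each hypothesis of Theorem 4.

(i) *A random teacher does not suffice without noise.* Take $x_i=e_i$ for $i\le d$, as in [5], and draw $w^0$ uniformly from a centered ball, as in [3]. Under (3), a coordinate with $w_i^0<0<w_i^*$ never becomes positive. So all positive samples become active with probability at most $(3/4)^d$.

(ii) *The size of the noise matters.* On the data of Theorem 6, scale $1$ takes polynomial time and scale $\frac12$ takes exponential time.

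(iii) *Some teachers must be excluded.* By homogeneity, Theorem 6 with $a=\frac12$ describes the algorithm (2) for the teacher $2w^*$, started at $2\cdot\mathbf 1$.

(iv) *The label perturbation is needed in one step of the proof.* It makes $\rho_{S,v}$ a joint density in Step 2 of Theorem 1. For a typical pair, $Y_i=\sigma(x_i^\top w^*+\tau\zeta_i)$ for all $i$. So if the labels already carry pre-activation noise of this size, (2) is the ordinary Langevin algorithm on the observed data.

## 5 Conclusion and Future Work

We proved that noisy gradient descent finds a global minimizer of the regularized loss of a ReLU neuron in polynomial time, on arbitrary inputs and from arbitrary initial points, for all but a small fraction of teachers. The regularizer has an algorithmic role: when it matches the law of the teacher, no plateau traps the iterates. For Gaussian inputs, the same method recovers every teacher from as few samples as the problem allows.

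Several questions remain. The degree of our polynomial is far from practical. We do not treat $\lambda$ or label noise of constant size, where positive samples can become inactive again and the argument of Section 3.3 breaks down. We also do not know whether gradient descent without any noise reaches the threshold $N=2d$ on Gaussian inputs.
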